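\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\title{On the Approximability of Delay-Constrained Maximum Flow\\ with One or Two Commodities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Delay-Constrained Maximum Concurrent Flow (DCMCF) problem, the arcs of a directed network $(V,A)$ have M/M/1 delays, and the throughput is maximized subject to a delay bound on every path that carries flow. Ben-Ameur, Beraud-Sudreau, Kerivin and Martin proved strong NP-hardness for three commodities and left the case of one commodity open. We show that with one commodity, all paths allowed and polynomially bounded data, DCMCF is NP-hard even to approximate within a factor $\Omega(\log|A|/\log\log|A|)$. If the allowed paths are listed in the input, the factor becomes $\Omega(\log|A|)$. For one commodity in either setting, we give a polynomial-time $O(\log|A|)$-approximation algorithm that never violates the delay bound. Unless $\mathrm P=\mathrm{NP}$, its guarantee is therefore optimal up to a constant for listed paths, and up to a factor $O(\log\log|A|)$ for all paths. With two commodities sharing their source and destination and all paths allowed, approximation within any fixed power of $|A|$ is NP-hard.
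\end{abstract}

\section{Introduction}

Interactive video and distributed computation have little use for packets that arrive late. An operator carrying such traffic must bound the delay of every route in use, and this delay grows with the load placed on the network. We study how well one can compute the largest amount of traffic that such a bound permits.

We use the model of \cite{source}. The network is a directed graph $D=(V,A)$ with capacities $c_a>0$. An arc $a$ with load $y_a<c_a$ has delay $1/(c_a-y_a)$. Each commodity $k\in K$ has a size $b^k$, a delay bound $d^k$ and a set $P^k$ of simple paths from its source to its destination. Writing $x^k_p$ for the share of commodity $k$ sent along $p$, the problem is
\begin{align*}
\text{DCMCF:}\qquad &\max\ \gamma\\
&\sum_{p\in P^k}x_p^k=\gamma &&\forall k\in K\\
&y_a=\sum_{k\in K}\ \sum_{p\in P^k:\,a\in p}b^kx^k_p<c_a &&\forall a\in A\\
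&\sum_{a\in p}\frac1{c_a-y_a}\le d^k\quad\text{if }x^k_p>0 &&\forall k\in K,\ p\in P^k\\
&x^k_p\ge0 &&\forall k\in K,\ p\in P^k.
\end{align*}
A path is \emph{used} if it carries positive flow. Unused paths are free to exceed the delay bound, which makes the problem non-convex.

There are two ways to specify the sets $P^k$. With \emph{listed paths}, they are written out in the input. With \emph{all paths}, $P^k$ contains every simple path between the two terminals and is not written out. When there is one commodity, we drop the index $k$, call the terminals $s$ and $t$, and take $b=1$, which only rescales $\gamma$. Then $x_p$ is the flow on $p$ and $\gamma$ is the total flow.

All data are rational. They are \emph{polynomially bounded} if all numerators and denominators are at most a fixed polynomial in $|A|$. The optimal value is denoted by $\gamma^*$. An algorithm approximates DCMCF within a factor $\mu\ge1$ if it returns a feasible solution of value at least $\gamma^*/\mu$.

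\subsection{Related work}

\subsubsection*{Complexity and approximation of DCMCF}
A minimum-cost version of the problem was shown to be weakly NP-hard in \cite{BO}. The closest work to ours is that of Ben-Ameur, Beraud-Sudreau, Kerivin and Martin \cite{source}. Their Theorem~2.1 states that DCMCF with all paths is strongly NP-hard for three commodities with a common source and a common destination. That theorem concerns exact solutions. For listed paths and any fixed $\alpha>1$, their Theorem~5.2 gives the approximation factor $\alpha\beta|K|(|P|-1)+1$, where $\beta$ is the ratio of the largest size to the smallest and $|P|=\max_k|P^k|$. They ask for the complexity of the single-commodity problem and for better guarantees.

\subsubsection*{Other delay models}
Correa, Schulz and Stier-Moses \cite{CSS} proved that minimizing the largest delay of a used path is NP-hard for one commodity with linear delay functions. Bonami, Mazauric and Vax\`es \cite{BMV} maximize the total flow of several connections when delays are proportional to loads. When delays do not depend on loads, approximation schemes and bicriteria algorithms are known; see \cite{LZC} and its references. In DCMCF a single number, the capacity, determines both the delay of an empty arc and the rate at which this delay grows. Our algorithm relies on this coupling.

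\subsubsection*{On the techniques}
Our first reduction forces classes of flow to cross one another in gadgets that encode a hard problem. This plan comes from Guruswami et al.\ \cite{GKRSY}, and Shepherd and Vetta \cite{SV} adapted it to a single sink by giving priorities to the demands. Their gadgets are instances of the two disjoint paths problem, used for unsplittable or confluent flows. Ours must resist arbitrary splitting. They are built from Feige's form of the PCP theorem \cite{Feige} and from a variant of the line samplers of Ben-Sasson et al.\ \cite{BSVW}. The two-commodity reduction exploits the known hardness of finding a shortest path together with a second path disjoint from it \cite{Xu,GS}. The algorithm uses Rosenthal's potential \cite{Rosenthal} and the usual rounding for constrained shortest paths \cite{Hassin}. Its analysis adapts the comparison between an equilibrium and a rescaled optimum due to Roughgarden and Tardos \cite{RT}.

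\subsection{Contributions and paper organization}

Section~\ref{sec:complexity} contains three hardness results, all for polynomially bounded data. Theorem~\ref{th:all} shows that with one commodity and all paths, DCMCF is NP-hard to approximate within $\Omega(\log|A|/\log\log|A|)$. It lowers the number of commodities in \cite[Theorem~2.1]{source} from three to one, and it replaces exact hardness by an unbounded gap. Theorem~\ref{th:list} gives the gap $\Omega(\log|A|)$ for one commodity and listed paths. Theorem~\ref{th:two} gives any polynomial gap for two commodities with common terminals and all paths.

Section~\ref{sec:algo} presents an $O(\log|A|)$-approximation for one commodity, with listed paths or all paths (Theorem~\ref{th:algo}). The factor depends neither on the number of paths nor on the magnitudes of the data. Thus, unless $\mathrm P=\mathrm{NP}$, the best polynomial-time factor for one commodity and listed paths is $\Theta(\log|A|)$. For all paths, our two bounds differ by a factor $O(\log\log|A|)$, which we do not remove. The lemmas are proved in the appendices.

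\section{Complexity}\label{sec:complexity}

\subsection{Building blocks}

All reductions start from a formula in conjunctive normal form with $n$ variables and $m=5n/3$ clauses. Each clause contains three distinct variables, and each variable lies in five clauses. Feige \cite{Feige} proved that, for some constant $\epsilon\in(0,1)$, it is NP-hard to distinguish satisfiable formulas of this type from those in which every assignment falsifies at least $\epsilon m$ clauses. We call the latter \emph{far from satisfiable}. We put $\lambda=\lceil\log_2m\rceil$ and assume throughout that $m$ exceeds a sufficiently large constant.

\medskip
For positive integers $L$ and $c$, a \emph{link} of length $L$ and capacity $c$ is a directed path of $Lc$ arcs of capacity $c$ whose inner vertices meet no other arc. Under a load $y<c$ its delay is $L/(1-y/c)$. Hence
\begin{equation}\label{eq:link}
\text{delay}\ \ge\ L+\frac Lc\,y,\qquad\text{and}\qquad \text{delay}\ \le\ L+2\,\frac Lc\,y\quad\text{if }y\le c/2.
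\end{equation}
We call $L/c$ the \emph{slope} of the link. Each single-commodity instance will have an integer delay bound $d$ and an integer target flow $Y$, and will use two standard components.
\begin{itemize}
\item A \textbf{timer} is a link of capacity $(d+1)Y$. If the total flow is at most $Y$, a timer of length $L$ has delay at most $L+L/d$.
\item A \textbf{gate} is a single arc of even integer capacity. Its delay is at most $1$ as long as it is at most half full.
\end{itemize}

We also need small families of sequences, most of which meet any given dense sets.

\begin{lemma}\label{lem:sample}
Let $X$ be a finite set with $|X|\ge2$, let $q$ be a prime, and let $h$ be the least integer with $q^h\ge|X|$. In time polynomial in $|X|$ and $q$, one can build a family $\mathcal L$ of sequences in $X^q$, with repetitions allowed, such that:
\begin{itemize}
\item[(a)] $q|X|\le|\mathcal L|=q^{h+1}\le q^2|X|$;
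\item[(b)] for every $i$, each element of $X$ is the $i$th term of at least $q$ and at most $2|\mathcal L|/|X|\le 2q^2$ sequences;
\item[(c)] if $1\le\nu\le q$ and each of $S_1,\dots,S_\nu\subseteq X$ has at least $\eta|X|>0$ elements, then at most a fraction $2h/(\eta\nu)$ of the sequences have their $i$th term outside $S_i$ for all $i\le\nu$.
\end{itemize}
\end{lemma}

The sequences are lines in $\mathbb F_q^h$, and (c) follows from a variance computation given in Appendix~\ref{app:sample}.

\subsection{One commodity and all paths}\label{sec:all}

The network will be a series of $J=\lfloor\lambda/\log_2\lambda\rfloor$ stages. Flow can enter at any stage and must then cross all later stages. The later it enters, the less congestion it tolerates. A satisfying assignment lets the crossing flow avoid the flow that enters. If the formula is far from satisfiable, a moderate crossing flow blocks almost every way of entering.

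\medskip
We first derive four families of objects from the formula. Choose primes $q\in[\lambda^3,2\lambda^3]$ and $r\in[q^{10},2q^{10}]$.
\begin{itemize}
\item The \textbf{columns} are the sequences given by Lemma~\ref{lem:sample} for the set of variables and the prime $q$. Their number is $C\le q^2n$.
\item A \textbf{slot} is a column together with a position in it. It belongs to the variable found at that position. Each variable has between $q^2$ and $2q^3$ slots.
\item A \textbf{test} is a clause together with one slot for each of its three variables. The number of tests lies between $mq^6$ and $8mq^9$. Each slot occurs in at most $5(2q^3)^2=20q^6$ tests.
\item The \textbf{rows} are the sequences given by Lemma~\ref{lem:sample} for the set of tests and the prime $r$. Their number is $R\ge rmq^6\ge rq^4C$.
\end{itemize}
In both applications of the lemma we have $h\le\lambda$. Put $F=CR$ and $Y=JF$. For $1\le j\le J$, put
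\[
\sigma_j=r^{7(J-j+1)},\qquad \tau_j=16J\sigma_j,\qquad \theta_j=r(\tau_j+2)+\sigma_j,
\]
and let $d=\theta_1+1$.

Stage $j$ has \emph{hubs} $v_{j,0},\dots,v_{j,r}$, where $v_{j,r}=v_{j+1,0}$ for $j<J$ and $v_{J,r}=t$. In this stage, a \emph{conflict link} is a link of length $\tau_j$ and capacity $2JR$, a \emph{barrier} is a timer of length $\theta_j+1$, and a \emph{connector} is a timer of length $1$. The stage consists of the following parts.
\begin{itemize}
\item \textbf{Rounds.} For $1\le i\le r$, round $i$ joins $v_{j,i-1}$ to $v_{j,i}$ by a separate copy of every column. The copy begins with a gate of capacity $2JR$. It continues with $q$ pairs of parallel \emph{branches}, placed in series, one pair for each slot of the column. The two branches of a pair stand for the two truth values of the variable.
\item \textbf{Branches.} Consider a row $\rho$, an index $i$, and one of the three slots of the $i$th test of $\rho$. The variable of this slot occurs in the clause of the test as some literal. In round $i$, we place a new conflict link on the branch of this slot whose value makes the literal \emph{false}. In this way every row owns three conflict links in every round. Each branch is a path on which its conflict links, in any order, alternate with barriers. It begins and ends with a barrier.
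\item \textbf{Rows.} Each row $\rho$ has vertices $u^\rho_r,\dots,u^\rho_0$. For each of its three conflict links in round $i$, one connector leads from $u^\rho_i$ to the tail of the link, and another from its head to $u^\rho_{i-1}$. A row therefore visits the rounds in \emph{decreasing} order.
\item \textbf{Entries and exits.} For each row $\rho$, an \emph{entry} timer of length $d-\theta_j$ leads from $s$ to $u^\rho_r$, and an \emph{exit} gate of capacity $2C$ leads from $u^\rho_0$ to $v_{j,r}$.
\end{itemize}
By Lemma~\ref{lem:sample}(b), a branch holds at most $20q^6\cdot2r^2\le r^3$ conflict links. An $s$--$t$ path has \emph{class} $j$ if it starts with an entry of stage $j$. Every $s$--$t$ path is allowed.

\begin{proposition}\label{prop:all-yes}
If the formula is satisfiable, then $\gamma^*\ge JF$.
\end{proposition}

\begin{proof}
Fix a satisfying assignment. In each stage, send $C$ units along each row, choosing in every round a conflict link that comes from a true literal. After its exit, this flow crosses all later stages through the columns. In each round of stage $j$, the $(j-1)F$ units of earlier classes are divided equally among the columns and follow the branches prescribed by the assignment. The total flow is $JF$.

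A column carries at most $JR$ units, so every gate and conflict link is at most half full. A conflict link chosen by a row lies on a branch that the assignment does not prescribe, so its load is exactly $C$.

Consider a used path of class $j$. Its entry and its connectors have total length $d-\theta_j+2r\le d$, and hence total delay at most $d-\theta_j+2r+1$. By \eqref{eq:link}, its $r$ conflict links in stage $j$ have total delay at most
\[
r\tau_j+r\,\frac{\tau_jC}{JR}\le r\tau_j+\frac{16\sigma_j}{q^4}\le r\tau_j+\frac{\sigma_j}4 .
\]
Its exit has delay at most $1$. In a stage $j'>j$, the path meets at most $r(1+q(2r^3+1))\le4qr^4$ links and gates. Each has delay at most $2(\theta_{j'}+1)\le40Jr\sigma_{j'}$, so this stage contributes at most $160Jqr^5\sigma_{j'}\le r^6\sigma_{j'}$. All later stages together contribute at most $2\sigma_j/r\le\sigma_j/4$. The delay of the path is therefore at most
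\[
d-\theta_j+2r+r\tau_j+\frac{\sigma_j}{2}+2=d-\frac{\sigma_j}2+2\le d.\qedhere
\]
\end{proof}

For the converse, take any feasible solution and let $f_j$ be the flow on the paths of class $j$. We first describe how this flow behaves in its own stage.

\begin{lemma}\label{lem:row}
A used path of class $j$ follows a single row of stage $j$ from its entry to its exit. In each round it uses one conflict link of that row, and this link has load less than $R/4$. Consequently $f_j$ is at most $2C$ times the number of rows followed by used paths of class $j$, and $f_j\le2F$.
\end{lemma}

The proof, in Appendix~\ref{app:row}, only adds up lengths. Earlier classes have enough time to leave the columns and travel along the rows. The reverse order of the rounds ensures that they gain nothing by doing so, unless they reach an exit. Say that a path \emph{traverses} a copy of a column if it contains the gate of that copy and one whole branch of each of its slots.

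\begin{lemma}\label{lem:column}
A path of class less than $j$ that uses no exit of stage $j$ traverses a column in every round of stage $j$.
\end{lemma}

This is a cut argument; see Appendix~\ref{app:column}. It leads to the main step.

\begin{lemma}\label{lem:block}
Suppose that the formula is far from satisfiable. If $f_1+\dots+f_{j-1}\ge3F$, then $f_j\le2F/J$.
\end{lemma}

The proof is given in Appendix~\ref{app:block}. In each round, the crossing flow defines an assignment of most variables, and every clause that it falsifies yields a test that class $j$ cannot pass. Almost every row meets such a test.

\begin{proposition}\label{prop:all-no}
If the formula is far from satisfiable, then $\gamma^*<7F$.
\end{proposition}

\begin{proof}
Let $j\le J$ be the largest index with $f_1+\dots+f_{j-1}<3F$. Lemma~\ref{lem:row} gives $f_j\le2F$. By Lemma~\ref{lem:block}, the later classes carry at most $2F$ in total.
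\end{proof}

\begin{theorem}\label{th:all}
There is a constant $\kappa>0$ such that DCMCF is NP-hard to approximate within $\kappa\log|A|/\log\log|A|$, even with one commodity, all paths allowed, and polynomially bounded integer data. In particular, the single-commodity problem with all paths is strongly NP-hard.
\end{theorem}

\begin{proof}
Since $r=\lambda^{O(1)}$, we have $\sigma_1=r^{7J}=2^{O(\lambda)}=m^{O(1)}$. Thus $d$, all lengths and capacities, and the number of links and gates are integers bounded by a polynomial in $m$. The instance can be built in polynomial time, and $m\le|A|\le m^{O(1)}$. By Propositions~\ref{prop:all-yes} and~\ref{prop:all-no}, an approximation within $J/7$ distinguishes the two kinds of formulas. Finally, $J/7=\Omega(\log|A|/\log\log|A|)$.
\end{proof}

\subsection{One commodity and listed paths}\label{sec:list}

Above, the tolerances $\sigma_j$ of consecutive classes differ by a polylogarithmic factor, and this costs the factor $\log\log|A|$. With listed paths, flow cannot switch from one route to another, and a constant ratio is enough. Nearby classes will then interfere only weakly, while the interference grows with the distance between the classes.

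We choose the parameters anew. Let $J=\lambda$ and $B=1024$, and take a prime $q\in[m,2m]$. Apply Lemma~\ref{lem:sample} to the set of clauses. Here $h=1$, the family $\mathcal L$ has $q^2$ sequences, and each clause is the $i$th term of at most $4q$ of them. Put
\[
U=qB^J,\qquad F=qU,\qquad Y=JF,\qquad \sigma_j=UB^{2(J-j)},\qquad \nu_\delta=\min(\delta^2,J).
\]
The network contains the following shared components, which are pairwise vertex-disjoint.
\begin{itemize}
\item \textbf{Gates.} For $1\le j\le J$ and $\Lambda\in\mathcal L$, a gate $(j,\Lambda)$ of capacity $2B^J$.
\item \textbf{Conflict links.} For $1\le\delta<j\le J$, each literal $z$ and each word $\xi\in\{1,\dots,B\}^\delta$, a link $(j,\delta,z,\xi)$ of capacity $2Y$ and slope $2\delta^2\sigma_j/U$. This slope is an integer.
\end{itemize}
A listed path of class $j$ is specified by a sequence $\Lambda\in\mathcal L$, a word $\zeta\in\{1,\dots,B\}^J$, and one of the seven satisfying assignments of each of the first $J$ clauses of $\Lambda$. We regard such an assignment as a set of three literals, and do not require different assignments to agree. The path \emph{$\delta$-asserts} the literals in the first $\nu_\delta$ assignments. It passes once, in any order, through each of the following components:
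\begin{itemize}
\item the gate $(j,\Lambda)$;
\item for $1\le\delta<j$, the links $(j,\delta,z,\xi)$ such that it $\delta$-asserts $z$ and $\xi$ is a prefix of $\zeta$;
\item for $1\le\delta\le J-j$, the links $(j+\delta,\delta,\bar z,\xi)$ such that it $\delta$-asserts $z$, for \emph{all} words $\xi$ of length $\delta$.
\end{itemize}
Timers private to the path join $s$, these components and $t$. All of them have length $1$ except the first. The length of the first is chosen so that the timers and conflict links of the path have total length $d-\sigma_j$. We let $d$ be the least integer for which all these first lengths are positive.

\begin{proposition}\label{prop:list-yes}
If the formula is satisfiable, then $\gamma^*\ge JF$.
\end{proposition}

\begin{proof}
Fix a satisfying assignment. For every $j$, $\Lambda$ and $\zeta$, send one unit on the path that agrees with it. The total flow is $JF$. All gates and conflict links are at most half full. A link $(j,\delta,z,\xi)$ carries only flow of class $j$ if $z$ is true, and only flow of class $j-\delta$ if $z$ is false.

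A given variable occurs among the first $\nu_\delta$ clauses of at most $20\nu_\delta q$ sequences. The load of the link is therefore at most $20\nu_\delta UB^{-\delta}$ in the first case, and at most $20\nu_\delta U$ in the second.

For each $\delta$, a used path of class $j$ meets at most $3\nu_\delta$ links of the first kind, each of slope $2\delta^2\sigma_j/U$. It meets at most $3\nu_\delta B^\delta$ links of the second kind, each of slope $2\delta^2B^{-2\delta}\sigma_j/U$. Since $\nu_\delta\le\delta^2$ and $\delta^6\le64^{\delta-1}$, the sum of slope times load over its conflict links is at most
\[
240\,\sigma_j\sum_{\delta\ge1}\delta^6B^{-\delta}\le\frac{240\,\sigma_j}{B-64}=\frac{\sigma_j}4 .
\]
By \eqref{eq:link}, the delay of the path is at most $d-\sigma_j+\sigma_j/2+2\le d$. The term $2$ accounts for the gate and for the excess delay of the timers.
\end{proof}

Now take any feasible solution, and again let $f_j$ be the flow of class $j$. The gates give $f_j\le2F$.

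\begin{lemma}\label{lem:pair}
If the formula is far from satisfiable, then $\min(f_i,f_j)\le 10F/(\epsilon\,\nu_{j-i})$ for all $i<j$.
\end{lemma}

Appendix~\ref{app:pair} shows that otherwise the two classes would agree on an assignment satisfying too many clauses.

\begin{proposition}\label{prop:list-no}
If the formula is far from satisfiable, then $\gamma^*<55F/\epsilon$.
\end{proposition}

\begin{proof}
Compare each class with a class of largest flow by Lemma~\ref{lem:pair}. At most two classes lie at each distance $\delta$ from that class. Hence
\[
\sum_jf_j\le2F+\frac{20F}\epsilon\sum_{\delta=1}^J\Big(\frac1{\delta^2}+\frac1J\Big)<\frac{55F}\epsilon.\qedhere
\]
\end{proof}

\begin{theorem}\label{th:list}
There is a constant $\kappa>0$ such that DCMCF with listed paths is NP-hard to approximate within $\kappa\log|A|$, even with one commodity and polynomially bounded integer data.
\end{theorem}

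\begin{proof}
The list has $Jq^2(7B)^J=m^{O(1)}$ paths. The number of components, their lengths and capacities, and $d$ are also bounded by a polynomial in $m$. Thus $m\le|A|\le m^{O(1)}$. Propositions~\ref{prop:list-yes} and~\ref{prop:list-no} give the gap $\epsilon J/55=\Omega(\log|A|)$.
\end{proof}

\subsection{Two commodities and all paths}

A second commodity makes the gap far larger. We confine a light commodity to shortest paths and leave it so little spare time that a heavy commodity must avoid it. The graph is of the kind used in \cite{Xu,GS}. Put $H=12n+1$.
\begin{itemize}
\item \textbf{Variables.} Variable $i$ has two parallel branches of $11$ arcs from a vertex $u_i$ to a vertex $v_i$, one for each truth value. For each clause $e\in\{1,\dots,m\}$ with a literal that this value makes false, one arc of the branch is \emph{marked} $e$. The marked arcs occupy distinct even positions, and the marks decrease along the branch.
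\item \textbf{Bridges.} These are the arcs $(s,u_1),(v_1,u_2),\dots,(v_{n-1},u_n),(v_n,t)$.
\item \textbf{Clauses.} There are vertices $w_0=s,w_1,\dots,w_m=t$. For each arc marked $e$, a new path of $H+1$ arcs leads from $w_{e-1}$ to its tail, and another leads from its head to $w_e$.
\end{itemize}
Let $\beta\ge H$ be an integer, and give every arc the capacity $\beta+1$. Both commodities go from $s$ to $t$. The \emph{light} one has size $1$ and delay bound $H/\beta$. The \emph{heavy} one has size $\beta$ and delay bound $|A|$. The $s$--$t$ paths with at most $H$ arcs are those made of the bridges and one branch per variable. They have exactly $H$ arcs and correspond to assignments.

\begin{proposition}\label{prop:two}
If the formula is satisfiable, then $\gamma^*\ge1$. Otherwise $\gamma^*\le2H/\beta$.
\end{proposition}

\begin{proof}
Given a satisfying assignment, send the light commodity along the corresponding path. Every clause has a marked arc off this path, and we send the heavy commodity through $w_0,\dots,w_m$ using these arcs. The two paths share no arc. Their delays are $H/\beta$ and at most $|A|$, respectively.

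Now suppose that the formula is unsatisfiable. Take a feasible solution with $\gamma>0$ and a used light path $p$. A used path with more than $H$ arcs has delay greater than $(H+1)/(\beta+1)\ge H/\beta$. So $p$ corresponds to an assignment. This assignment falsifies some clause $e$, and $p$ contains all arcs marked $e$.

We claim that every $s$--$t$ path shares an arc with $p$. Consider a path that avoids the bridges. Whenever it leaves a vertex $w_{i-1}$, it enters a branch through an arc marked $i$. Since the marks decrease, the next clause vertex that it visits is some $w_{i'}$ with $i'\le i$. To get from $w_0$ to $w_m$ it must therefore at some point leave $w_{e-1}$, and it then uses an arc marked $e$. This proves the claim.

It follows that $\sum_{a\in p}y_a\ge\gamma\beta$. Using $1/(c-y)\ge1/c+y/c^2$ on each arc of $p$, we get
\[
\frac H{\beta+1}+\frac{\gamma\beta}{(\beta+1)^2}\le\frac H\beta .
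\]
Hence $\gamma\le H(\beta+1)/\beta^2\le2H/\beta$.
\end{proof}

\begin{theorem}\label{th:two}
For every fixed positive integer $\kappa$, DCMCF with all paths is NP-hard to approximate within $|A|^\kappa$, even with two commodities sharing their source and destination, equal capacities, and polynomially bounded data.
\end{theorem}

\begin{proof}
The graph does not depend on $\beta$. Apply Proposition~\ref{prop:two} with $\beta=2H|A|^\kappa+1$.
\end{proof}

\section{A local search heuristic and its performance guarantee}\label{sec:algo}

We return to one commodity, now with arbitrary rational data. Write $N=|A|$. The \emph{slack} of a path $p$ is $d-\ell(p)$, where $\ell(p)=\sum_{a\in p}1/c_a$ is its delay in the empty network. Put
\[
\ell_0=\min_{p\in P}\ell(p),\qquad\sigma_0=d-\ell_0,\qquad\gamma_0=\frac{\sigma_0}{\ell_0d}.
\]
We assume $\sigma_0>0$, since otherwise $\gamma^*=0$.

\subsection{Few slack scales matter}

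The slacks of different paths can be exponentially far apart. However, paths whose slack is much smaller than $\sigma_0$ carry little flow.

\begin{lemma}\label{lem:scales}
We have $\gamma_0\le\gamma^*\le N^3\gamma_0$. In any feasible solution and for any $\sigma>0$, the paths of slack at most $\sigma$ carry at most $N^3\gamma_0\,\sigma/\sigma_0$ units in total.
\end{lemma}

The lower bound is of the same type as \cite[Lemma~5.2]{source}. The upper bounds come from the arc of least capacity on each used path. The details are in Appendix~\ref{app:scales}.

\subsection{The heuristic}

Let $T=\lceil\log_2(2N^3)\rceil$ and $\phi=\gamma_0/(256NT)$. A \emph{packet} is a flow of $\phi$ units on one path. The heuristic performs one run for each $\sigma\in\{2^{-1}\sigma_0,\dots,2^{-T}\sigma_0\}$ and returns the largest flow found. The run for $\sigma$ uses the penalties
\[
g_a(y)=\frac{2y}{c_a^2}+\frac{4\sigma}{c_a}\max\Big(0,\ y-\frac{c_a}4\Big)\qquad(y\ge0).
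\]
It starts with no packet and repeats the following step, where $y$ denotes the current loads.
\begin{enumerate}
\item If the path $p$ of some packet has $\sum_{a\in p}g_a(y_a)>\sigma$, delete that packet.
\item Otherwise, if some $p\in P$ has slack at least $\sigma$ and satisfies
\begin{equation}\label{eq:insert}
\sum_{a\in p}\Big\lceil\frac{4N}\sigma\,g_a(y_a+\phi)\Big\rceil\le2N,
\end{equation}
insert a packet on $p$.
\item Otherwise, stop.
\end{enumerate}
Condition \eqref{eq:insert} implies $\sum_{a\in p}g_a(y_a+\phi)\le\sigma/2$. Conversely, it holds whenever this sum is at most $\sigma/4$, because $p$ has at most $N$ arcs.

\begin{lemma}\label{lem:time}
With listed paths or with all paths, each run takes polynomial time and ends with a feasible solution.
\end{lemma}

The proof, in Appendix~\ref{app:time}, shows that every deletion or insertion increases a bounded potential.

\subsection{Performance guarantee}

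Each run competes with the part of an optimal solution that has the corresponding slack.

\begin{lemma}\label{lem:quality}
Suppose that some feasible solution sends $\bar\gamma$ units on the paths whose slack lies in $(\sigma,2\sigma]$. Then the run for $\sigma$ ends with a flow of value at least $\bar\gamma/256-N\phi/4$.
\end{lemma}

The proof is in Appendix~\ref{app:quality}. It averages the stopping condition over these paths.

\begin{theorem}\label{th:algo}
With one commodity, and with listed paths or all paths, DCMCF can be approximated within $1024\lceil\log_2(2|A|^3)\rceil=O(\log|A|)$ in deterministic polynomial time.
\end{theorem}

\begin{proof}
Take an optimal solution. By Lemma~\ref{lem:scales}, its paths of slack at most $2^{-T}\sigma_0$ carry at most $\gamma_0/2\le\gamma^*/2$ units. So for one of the $T$ values of $\sigma$, its paths with slack in $(\sigma,2\sigma]$ carry at least $\gamma^*/(2T)$ units. By Lemmas~\ref{lem:time} and~\ref{lem:quality}, that run returns a feasible solution of value at least
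\[
\frac{\gamma^*}{512T}-\frac{\gamma_0}{1024T}\ge\frac{\gamma^*}{1024T}.\qedhere
\]
\end{proof}

\section{Conclusion}

One commodity is enough to make DCMCF strongly NP-hard. Assuming $\mathrm P\ne\mathrm{NP}$, the best polynomial-time approximation factor for one commodity is $\Theta(\log|A|)$ with listed paths. With all paths, it lies between $\Omega(\log|A|/\log\log|A|)$ and $O(\log|A|)$, and a second commodity rules out every polynomial factor.

The exact order for one commodity and all paths remains open. The all-paths constructions contain directed cycles, so they do not settle the case of acyclic networks. We have made no attempt to optimize the constants, and the heuristic has not been tested numerically.

\appendix

\section{Proofs of the complexity lemmas}

\subsection{Proof of Lemma~\ref{lem:sample}}\label{app:sample}

\begin{proof}
Put $a=q^h/|X|\in[1,q]$. Choose a map $\psi:\mathbb F_q^h\to X$ whose fibres have size $\lfloor a\rfloor$ or $\lceil a\rceil$. These sizes lie between $\max(1,a/2)$ and $2a$. For $z\in\mathbb F_q$, let $w(z)=(z,z^2,\dots,z^h)$. The family $\mathcal L$ has one sequence for each $(v,z)\in\mathbb F_q^h\times\mathbb F_q$, with $i$th term $\psi(v+i\,w(z))$ for $1\le i\le q$. This gives (a). For fixed $i$ and $z$, the map $v\mapsto v+i\,w(z)$ is a bijection, which gives (b).

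For (c), let $g_i$ be the indicator function of $\psi^{-1}(S_i)$. Its mean is at least $\eta/2$. For uniformly random $(v,z)$, put
\[
Z=\sum_{i=1}^\nu g_i(v+i\,w(z)),\qquad\text{so that}\qquad\mathbb EZ=\sum_{i=1}^\nu\mathbb Eg_i\ge\frac{\eta\nu}2.
\]
Fix a nontrivial additive character $\chi$ of $\mathbb F_q$. Expand $g_i(v)=\sum_\xi\hat g_i(\xi)\chi(\xi\cdot v)$, and set $G_\xi(y)=\sum_{i=1}^\nu\hat g_i(\xi)\chi(iy)$. Then
\[
Z-\mathbb EZ=\sum_{\xi\ne0}\chi(\xi\cdot v)\,G_\xi(\xi\cdot w(z)).
\]
For $\xi\ne0$, the polynomial $\xi\cdot w(z)$ in $z$ has degree between $1$ and $h$, so it takes each value at most $h$ times. Applying Parseval's identity first in $v$ and then in $y$, we obtain
\[
\operatorname{Var}Z=\sum_{\xi\ne0}\mathbb E_z\big|G_\xi(\xi\cdot w(z))\big|^2
\le\sum_{\xi\ne0}\frac hq\sum_{y\in\mathbb F_q}|G_\xi(y)|^2
=h\sum_{i=1}^\nu\sum_{\xi\ne0}|\hat g_i(\xi)|^2\le h\,\mathbb EZ .
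\]
The last step uses $\sum_\xi|\hat g_i(\xi)|^2=\mathbb Eg_i^2=\mathbb Eg_i$. Chebyshev's inequality now gives $\Pr(Z=0)\le h/\mathbb EZ\le2h/(\eta\nu)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:row}}\label{app:row}

\begin{proof}
The entry has length $d-\theta_j$, so the path cannot also contain a barrier of stage $j$. From $u_i^\rho$ with $i\ge1$, it must take a connector and then one of the three conflict links of $\rho$ in round $i$. Only a barrier and the connector to $u^\rho_{i-1}$ leave the head of that link. Thus the path follows $\rho$ down to $u_0^\rho$ and takes its exit.

The entry, the $2r$ connectors and the $r$ conflict links have total length $d-\sigma_j$. If one of these conflict links had load at least $R/4$, then by \eqref{eq:link} its delay would exceed its length by at least $\tau_j/(8J)=2\sigma_j$. This would violate the delay bound. The bounds on $f_j$ follow because each of the $R$ exits has capacity $2C$.
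\end{proof}

\subsection{Proof of Lemma~\ref{lem:column}}\label{app:column}

\begin{proof}
Regard each link as a single arc, and fix a round $i$ of stage $j$. Let $W$ consist of the hubs $v_{j,0},\dots,v_{j,i-1}$, the non-hub vertices of the columns of rounds $1,\dots,i$, and the vertices $u^\rho_0,\dots,u^\rho_{i-1}$ of all rows of the stage. A path of class less than $j$ visits $v_{j,0}\in W$ and ends at $t\notin W$.

The only arcs that leave $W$ are the exits and the last barriers of the columns of round $i$. So the path first leaves $W$ at the end of a column of round $i$. Consider the last time before this at which it entered that column. The column can be entered only through its gate or through a connector starting at some $u_i^\rho$, and $u_i^\rho\notin W$. Hence the path entered through the gate and stayed in the column up to $v_{j,i}$. It therefore traverses the column.
\end{proof}

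\subsection{Proof of Lemma~\ref{lem:block}}\label{app:block}

\begin{proof}
The exits of stage $j$ have total capacity $2F$. By Lemma~\ref{lem:column}, at least $F$ units of flow traverse a column in every round of this stage.

Fix a round $i$. Call a column \emph{heavy} if at least $R/2$ units traverse its copy in this round. The other columns account for at most $CR/2=F/2$ units, and each column has a gate of capacity $2JR$. So at least $C/(4J)$ columns are heavy.

Call a variable \emph{covered} if it occurs in a heavy column. Suppose that at least $\epsilon n/6$ variables are uncovered. The heavy columns avoid all of them. By Lemma~\ref{lem:sample}(c), the heavy columns then form a fraction at most
\[
\frac{12\lambda}{\epsilon q}\le\frac{12}{\epsilon\lambda^2}<\frac1{4J}
\]
of all columns, a contradiction. Thus fewer than $5\epsilon n/6=\epsilon m/2$ clauses contain an uncovered variable.

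For each covered variable, choose one of its slots in a heavy column. At least $R/4$ units pass along the whole of one of the two branches of this slot. Give the variable the value of that branch, and give arbitrary values to the uncovered variables. This assignment falsifies at least $\epsilon m$ clauses, and at least $\epsilon m/2$ of them contain only covered variables. Together with the chosen slots, these clauses form a set $S_i$ of at least $\epsilon m/2$ tests. This is a fraction at least $\eta=\epsilon/(16q^9)$ of all tests.

If the $i$th test of a row belongs to $S_i$, then all three conflict links of the row in round $i$ have load at least $R/4$. By Lemma~\ref{lem:row}, no used path of class $j$ follows that row. Now apply Lemma~\ref{lem:sample}(c) to $S_1,\dots,S_r$. The fraction of rows followed by used paths of class $j$ is at most
\[
\frac{2\lambda}{\eta r}\le\frac{32\lambda}{\epsilon q}\le\frac{32}{\epsilon\lambda^2}\le\frac1J .
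\]
Lemma~\ref{lem:row} gives $f_j\le2CR/J=2F/J$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:pair}}\label{app:pair}

\begin{proof}
Put $\delta=j-i$ and $\nu=\nu_\delta$. Call a literal \emph{heavy} if the paths of class $i$ that $\delta$-assert it carry at least $U/\delta^2$ units. If $\bar z$ is heavy, then every link $(j,\delta,z,\xi)$ has at least this load. By \eqref{eq:link}, its delay exceeds its length by at least $2\sigma_j$. So no used path of class $j$ $\delta$-asserts $z$.

Let $G$ be the set of clauses having a satisfying assignment that consists of three heavy literals. Let $G'$ be the set of clauses that occur among the first $\nu$ terms of the sequence of a used path of class $j$. By the previous paragraph, a variable of a clause in $G'$ has at most one heavy literal. Make each variable true exactly when its positive literal is heavy. This assignment satisfies every clause in $G\cap G'$. Hence $|G\cap G'|\le(1-\epsilon)m$, and one of the two sets misses at least $\epsilon m/2$ clauses.

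By Lemma~\ref{lem:sample}(c), at most $4q^2/(\epsilon\nu)$ sequences have their first $\nu$ terms in that set. In any one class, their gates admit at most $8F/(\epsilon\nu)$ units. If the set is $G'$, this bounds $f_j$.

Suppose that it is $G$. There are $2n\le2q$ literals, so the paths of class $i$ that $\delta$-assert a non-heavy literal carry at most $2qU/\delta^2\le2F/\nu$ units. Every other path of class $i$ has its first $\nu$ clauses in $G$. Therefore $f_i\le2F/\nu+8F/(\epsilon\nu)\le10F/(\epsilon\nu)$.
\end{proof}

\section{Proofs of the approximation lemmas}

\subsection{Proof of Lemma~\ref{lem:scales}}\label{app:scales}

\begin{proof}
Send $\gamma_0$ units along a path $p$ with $\ell(p)=\ell_0$. Each of its arcs satisfies $\gamma_0/c_a\le\gamma_0\ell_0<1$. The delay of $p$ is therefore at most $\ell_0/(1-\gamma_0\ell_0)=d$. Thus $\gamma^*\ge\gamma_0$.

In any feasible solution, let $p$ be a used path with slack $\sigma'\le\sigma$, and let $a$ be an arc of least capacity on $p$. Then $1/c_a\ge\ell(p)/N$. It follows that $c_a\le N/\ell_0$ and $1/c_a+\sigma'\ge d/N$. The delay bound gives $1/(c_a-y_a)\le1/c_a+\sigma'$, and so
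\[
y_a\le\frac{\sigma'c_a}{1/c_a+\sigma'}\le\frac{N^2\sigma}{\ell_0d}=N^2\gamma_0\,\frac\sigma{\sigma_0}.
\]
Every used path of slack at most $\sigma$ thus contains an arc whose load obeys this bound. There are at most $N$ such arcs, which proves the second statement. Taking $\sigma=\sigma_0$ gives $\gamma^*\le N^3\gamma_0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:time}}\label{app:time}

\begin{proof}
We first show that the current flow is feasible whenever no deletion applies. In that case each arc of a used path has $g_a(y_a)\le\sigma$, which forces $y_a\le c_a/2$. Hence
\[
\frac1{c_a-y_a}\le\frac1{c_a}+\frac{2y_a}{c_a^2}\le\frac1{c_a}+g_a(y_a).
\]
Every used path $p$ therefore has delay at most $\ell(p)+\sigma\le d$. In particular the final flow is feasible, and so is the flow just before any insertion. By Lemma~\ref{lem:scales}, the number $M$ of packets never exceeds $M_{\max}=256N^4T+1$.

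Consider the potential
\[
\Phi=\frac{3\sigma}4M-\sum_{a\in A}\sum_{i=1}^{y_a/\phi}g_a(i\phi).
\]
A deletion on $p$ changes it by $\sum_{a\in p}g_a(y_a)-3\sigma/4>\sigma/4$. An insertion on $p$ changes it by $3\sigma/4-\sum_{a\in p}g_a(y_a+\phi)\ge\sigma/4$. Initially $\Phi=0$, and always $\Phi\le3\sigma M_{\max}/4$. So there are at most $3M_{\max}$ deletions and insertions.

With listed paths, we test \eqref{eq:insert} by scanning the list. With all paths, we regard the terms of \eqref{eq:insert} as positive integer arc costs. Dynamic programming over $V\times\{0,\dots,2N\}$ finds an $s$--$t$ walk that minimizes $\ell$ among those of cost at most $2N$, if there is one. This walk is a simple path, since deleting a cycle lowers both its cost and $\ell$. It remains to check whether its slack is at least $\sigma$. All numbers involved are rationals of polynomial encoding length.
\end{proof}

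\subsection{Proof of Lemma~\ref{lem:quality}}\label{app:quality}

\begin{proof}
Let $\bar x$ be the restriction of the given solution to the paths with slack in $(\sigma,2\sigma]$, and let $\bar y$ be its loads. This restriction is feasible. Since $1/(c-y)\ge1/c+y/c^2$, each of its used paths satisfies $\sum_{a\in p}\bar y_a/c_a^2\le2\sigma$. Consequently
\begin{equation}\label{eq:bar}
\bar y_a<c_a,\qquad\frac{\bar y_a}{c_a^2}\le2\sigma\quad(a\in A),\qquad\text{and}\qquad\sum_{a\in A}\frac{\bar y_a^2}{c_a^2}\le2\sigma\bar\gamma .
\end{equation}
Let $y$ and $\gamma$ be the loads and the value at the end of the run, and put $z=\bar y/32$. No insertion applies, so every path used by $\bar x$ has $\sum_{a\in p}g_a(y_a+\phi)>\sigma/4$. Multiplying by $\bar x_p/32$ and summing gives
\[
\frac{\sigma\bar\gamma}{128}\le\sum_az_a\,g_a(y_a+\phi).
\]
The function $g_a$ has Lipschitz constant $2/c_a^2+4\sigma/c_a$. By \eqref{eq:bar}, the product of this constant and $z_a$ is at most $\sigma/4$. Moreover $z_ag_a(y_a)\le y_ag_a(y_a)+z_ag_a(z_a)$, because $g_a$ is nonnegative and nondecreasing. Therefore
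\[
\frac{\sigma\bar\gamma}{128}\le\sum_ay_ag_a(y_a)+\sum_az_ag_a(z_a)+\frac{N\sigma\phi}4 .
\]
No deletion applies, so the first sum is at most $\sigma\gamma$. Since $z_a\le c_a/4$, the second sum equals $2\sum_az_a^2/c_a^2$, which is at most $\sigma\bar\gamma/256$ by \eqref{eq:bar}. Dividing by $\sigma$ yields $\gamma\ge\bar\gamma/256-N\phi/4$.
\end{proof}

\end{document}
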